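# ACCELERATED CONVERGENCE OF $\epsilon$–RELAXATION FOR SMOOTH STRONGLY CONVEX NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For separable network flow problems with smooth, strongly convex costs, $\epsilon$-relaxation with scaling is shown to match the operation count of Chebyshev iteration and Nesterov's method up to logarithmic factors. It does so without momentum and without ever lowering a price. Let $1/\lambda$ measure the conditioning of the diagonally scaled dual problem. Halving $\epsilon$ takes $\tilde O(\lambda^{-1/2})$ price rises per node in the standard method, and $\tilde O(m\lambda^{-1/2})$ operations on $m$ arcs in a variant with logarithmically many stages. Both bounds hold for every order of the applicable operations. They follow from an estimate for general convex costs, which bounds price rises by the mean path length of an electrical current. When all curvatures are within a fixed factor of one another, a parameter-free variant sends $\tilde O(m\lambda^{-1/2})$ messages under arbitrary delays, with one synchronization per halving. In contrast, on every bounded-degree network with $n$ nodes there is a quadratic problem on which exact relaxation, restricted to raising prices, needs $\Omega(n^2)$ work in every order. All bounds concern total work rather than parallel time.

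**1. Introduction.** Let $\mathcal G(\mathcal N,\mathcal A)$ be a connected, loopless directed graph with $n\ge2$ nodes and $m$ arcs, and let $\operatorname{div}x$ be the vector of net outflows of a flow $x$. We study the problem

$$\text{minimize}\ \sum_{e\in\mathcal A}f_e(x_e)\qquad\text{subject to}\quad \operatorname{div}x=b. \tag{1}$$

For a node vector $v$ and an arc $e=(i,j)$, write $\nabla v_e=v_i-v_j$ and $\operatorname{osc}v=\max_i v_i-\min_i v_i$. We will often use the identity $\sum_e x_e\nabla v_e=\sum_i v_i(\operatorname{div}x)_i$. The following assumption is in force throughout.

ASSUMPTION 1.1. *Problem (1) is feasible, and each $f_e$ is closed, proper and convex, with a finite conjugate $f_e^*$.*

The vector of *surpluses* is $s=b-\operatorname{div}x$. A flow $x$ and a price vector $\pi$ satisfy $\epsilon$-complementary slackness ($\epsilon$-CS) if there are numbers $t_e$ with

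$$t_e\in\partial f_e(x_e),\qquad |\nabla\pi_e-t_e|\le\epsilon\qquad(e\in\mathcal A). \tag{2}$$

The $\epsilon$-relaxation method maintains (2). At a node with positive surplus it either pushes flow to a neighbor or raises the price. A scaling *phase* turns a feasible pair satisfying $2\epsilon$-CS into a feasible pair satisfying $\epsilon$-CS.

The method was developed for linear costs (Bertsekas & Eckstein 1988, Goldberg & Tarjan 1990). It was extended to convex costs by De Leone, Meyer & Zakarian (1995) and by Bertsekas, Polymenakos & Tseng (1997). The classical analysis gives $O(n)$ price rises per node in a phase, whatever the costs.

This makes the method a safeguard against ill-conditioning. De Leone et al. use it on arcs with little or no curvature and keep exact complementary slackness on the others. They also report a striking effect. On their purely quadratic tests, where the method becomes exact relaxation, forbidding price decreases made it about thirty times slower. For $\epsilon$-relaxation on linear problems, price decreases bring little benefit.

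We show that on the strongly curved arcs, too, the tolerance $\epsilon$ removes the need for price decreases, and that it gives an accelerated rate. To state this, fix *conductance bounds* $0\le a_e\le w_e\le\infty$, with $a_e<\infty$ and $w_e>0$, such that

$$a_e|t-t'|\le|y-y'|\le w_e|t-t'|\qquad\text{whenever } t\in\partial f_e(y),\ t'\in\partial f_e(y'). \tag{3}$$

The second inequality is void if $w_e=\infty$, so $a_e=0$, $w_e=\infty$ is always a valid choice. The smooth, strongly convex case is the following.

ASSUMPTION 1.2. *Each $f_e$ is differentiable on $\mathbf R$, and (3) holds with $0<a_e\le w_e<\infty$.*

In this case let $D=\max_e1/a_e$ and $d=\min_e1/w_e$ be the extreme curvatures, and let $\kappa=D/d$. Let $W_i$ be the sum of $w_e$ over the arcs at node $i$, and define

$$\lambda=\lambda(a,w):=\min_{\phi\text{ nonconstant}}\ \frac{\sum_e a_e(\nabla\phi_e)^2}{\min_{t\in\mathbf R}\sum_iW_i(\phi_i-t)^2}. \tag{4}$$

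For $a=w\equiv1$ this is the normalized spectral gap $\lambda_{\mathcal G}$ of the graph. In general $\lambda\ge\lambda_{\mathcal G}/\kappa$.

The diagonally scaled dual of (1) has condition number at most $2/\lambda$. The gradient method therefore gains a bit of accuracy in $O(m/\lambda)$ operations. Nesterov's method, or Chebyshev iteration in the quadratic case, does so in $O(m/\sqrt\lambda)$ operations (Nesterov 2004). Under Assumption 1.2 we prove the following.

- Standard $\epsilon$-relaxation raises each price $O(\lambda^{-1/2}\log(2m\kappa))$ times per phase, in every order of execution (Theorem 3.3).
- A variant that divides a phase into stages performs $O(m\lambda^{-1/2}\log^2(2m\kappa))$ operations per phase, in every order within the stages (Theorem 3.5). For quadratic costs with two curvature values, it also satisfies a bound that is only logarithmic in $\kappa$ (Section 4).
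- An asynchronous variant sends $O(m\kappa\lambda_{\mathcal G}^{-1/2}\log(2m))$ messages per phase. Within a phase no node waits for another, and messages may be delayed and reordered arbitrarily (Theorem 6.3).

We also prove lower bounds for exact relaxation that hold even for the best order of the nodes (Theorem 5.2).

We know of no earlier accelerated bound for a relaxation method under arbitrary order or arbitrary delays. Exact relaxation converges asynchronously under suitable conditions (Bertsekas & El Baz 1987), but the over-relaxation that would accelerate it does not survive arbitrary delays (Chazan & Miranker 1969). Accelerated coordinate and gossip methods use momentum and random activation, and bound the delays when they allow them (Nesterov 2012, Lee & Sidford 2013, Hannah, Feng & Yin 2019, Even et al. 2021). A synchronizer (Awerbuch 1985) can emulate Chebyshev iteration, but every node then waits for its neighbors at every step.

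The closest precedent in spirit is the push-relabel diffusion of Wang et al. (2017), which outperforms random walks in graph clustering. Its guarantees are in terms of graph conductance and do not concern the solution of (1). Algorithms built on global data structures have better worst-case sequential running times than any method considered here (Spielman & Teng 2004, Chen et al. 2022). Our subject is methods that keep a few numbers per arc and act on one node at a time.

Section 2 states the staged algorithm. Section 3 analyzes it together with the standard method. Section 4 treats implementation, ill-conditioning and capacities. The lower bounds are in Section 5 and the asynchronous algorithm is in Section 6.

**2. The basic algorithm.** A bound on price rises does not by itself control the work, because surplus can break into many small pieces that travel separately. The algorithm below moves large surpluses first, as in excess scaling and double scaling (Ahuja & Orlin 1989, Ahuja, Goldberg, Orlin & Tarjan 1992). It also widens its tolerance slightly at each stage, which will allow pushes to be charged to price rises.

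ASSUMPTION 2.1. *The domain of each $f_e$ is a closed interval, on which $f_e$ has a $D$-Lipschitz derivative (one-sided at the endpoints).*

This follows from Assumption 1.2. It also covers linear and quadratic costs with capacities.

Each arc $e=(i,j)$ has two *directions*. The direction $\alpha$ from $i$ to $j$ has $x_\alpha=x_e$ and $f_\alpha=f_e$. Its reverse $\bar\alpha$ has $x_{\bar\alpha}=-x_e$ and $f_{\bar\alpha}(y)=f_e(-y)$. The *gain* of any direction $\alpha$, leading from $i$ to $j$, is

$$g_\alpha:=\pi_i-\pi_j-f^+_\alpha(x_\alpha),$$

where the right derivative $f_\alpha^+$ is $+\infty$ at the upper end of the domain. Thus $\epsilon$-CS says that no gain exceeds $\epsilon$.

A phase starts from a feasible pair $(x^0,\pi^0)$ satisfying $2\epsilon$-CS. It uses a number of stages $K\ge1$, a price increment $\eta=\epsilon/(3K+1)$ and a flow unit $\delta>0$. We require that

(a) $D\delta\le\eta$;

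(b) each finite endpoint of $\operatorname{dom}f_e$ differs from $x^0_e$ by a multiple of $\delta$;

(c) all surpluses after **Step 0** are less than $2^K\delta$.

Suitable values are given in Theorem 3.5 and Section 4.

### Algorithm 1

**Step 0** [Initialization] Set $(x,\pi)=(x^0,\pi^0)$ and $k=0$. For each direction with $g_\alpha>\eta$, increase $x_\alpha$ by the least multiple of $\delta$ that gives $g_\alpha\le\eta$.

**Step 1** [Begin a stage] Increment $k$. If $k>K$, STOP. Otherwise set $\Delta=2^{K-k}\delta$. During this stage, call node $i$ *active* if $s_i\ge\Delta$, and call direction $\alpha$ *admissible* if $g_\alpha>3k\eta$.

**Step 2** [Choose an operation] If no node is active, go to Step 1. Otherwise execute any one applicable instance of Step 3 or Step 4, and repeat Step 2.

**Step 3** [Push] This applies to an admissible direction $\alpha$ from an active node to an inactive node. Let $r$ be the least multiple of $\delta$ whose addition to $x_\alpha$ would make $\alpha$ inadmissible. Increase $x_\alpha$ by $\min\{\Delta,r\}$.

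**Step 4** [Raise] This applies to an active node $i$ that no admissible direction leaves. Increase $\pi_i$ by $\eta$.

We check the invariants. The required multiples of $\delta$ exist because $f_e^*$ is finite, and by (b) all flows stay in their domains. By (a) and the minimality of $r$, every value $y$ traversed by a push from $i$ to $j$ satisfies

$$\pi_i-\pi_j-f'_\alpha(y)>(3k-1)\eta. \tag{5}$$

In particular, the reverse direction has negative gain after the push. The same reasoning shows that all gains are at most $\eta$ after **Step 0**.

A raise leaves the outgoing gains at most $(3k+1)\eta$ and lowers the incoming ones. By induction, stage $k$ begins with all gains at most $(3k-2)\eta$ and keeps them at most $(3k+1)\eta\le\epsilon$. Likewise, all surpluses stay below $2\Delta$, and after **Step 0** a nonnegative surplus never becomes negative.

No direction is admissible when a stage begins, and a push makes none admissible. After a raise at $i$, no admissible direction enters $i$. The admissible directions therefore form an acyclic graph. Starting at an active node, follow them through active nodes for as long as possible. **Step 3** or **Step 4** applies at the last node reached, so **Step 2** can always be executed.

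Finally, all surpluses are multiples of $\delta$ and sum to zero. At the end of stage $K$ they are less than $\delta$, so they vanish. If the algorithm stops, it has completed the phase.

**3. Convergence analysis.** We use elementary facts about electrical networks (Lyons & Peres 2016, Chapter 2). Given conductances $c_e\in(0,\infty)$ and distinct nodes $u,z$, there is a potential $v$, unique up to a constant, whose current $\iota^{uz}_e=c_e\nabla v_e$ is a unit flow from $u$ to $z$. This flow has no cycles, so it is a convex combination of simple paths. Hence $|\iota^{uz}_e|\le1$, and $\|\iota^{uz}\|_1$ is the mean number of arcs on these paths. Define

$$\ell:=\sup\left\{\|\iota^{uz}\|_1\ :\ u\ne z,\ \ a_e\le c_e\le w_e,\ \ 0<c_e<\infty\right\}.$$

Then $\ell$ lies between the diameter of $\mathcal G$ and $n-1$.

The classical bound on prices sums the $\epsilon$-CS inequalities along one path from a surplus to a deficit. We average them over an electrical current instead.

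LEMMA 3.1. *Let $x^0$ be feasible and let $(x^0,\pi^0)$ satisfy $2\epsilon$-CS. Let $(x,\pi)$ satisfy $\epsilon$-CS, with $\pi_i=\pi_i^0$ whenever $s_i<0$. Then*

$$\pi_u-\pi_u^0\le3\epsilon\ell\qquad\text{whenever } s_u>0 .$$

*Proof.* Let $t^0$ and $t$ be the subgradients in (2). Put $y=x-x^0$, $\theta=t-t^0$ and $p=\pi-\pi^0$. Then

$$\operatorname{div}y=-s,\qquad y_e\theta_e\ge0,\qquad|\nabla p_e-\theta_e|\le3\epsilon .$$

For small $\gamma>0$ define

$$c_e=\begin{cases}y_e/\theta_e&\text{if }y_e\ne0,\ \theta_e\ne0,\\ \gamma&\text{if }y_e=0,\ \theta_e\ne0,\\ 1/\gamma&\text{if }y_e\ne0,\ \theta_e=0.\end{cases}$$

On the remaining arcs let $c_e$ be any fixed positive number in $[a_e,w_e]$. By (3), the second case forces $a_e=0$ and the third forces $w_e=\infty$. So $a\le c\le w$ when $\gamma$ is small.

Let $Z=\{i:s_i<0\}$. The component of $u$ in the subgraph $\{e:y_e\neq0\}$ has total surplus zero, so it contains a path $P$ from $u$ to $Z$.

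Let $v$ be the potential that vanishes on $Z$ and whose current $\iota=c\nabla v$ has divergence $1$ at $u$ and $0$ at all other nodes outside $Z$. By the maximum principle, $0\le v\le v_u$. Hence $\operatorname{div}\iota\le0$ on $Z$, and by linearity $\iota$ is a convex combination of the currents $\iota^{uz}$, $z\in Z$. It follows that $\|\iota\|_1\le\ell$ and $|\iota_e|\le1$. Also $v_u\le\sum_{e\in P}1/c_e$, which stays bounded as $\gamma\to0$.

Since $p$ vanishes on $Z$,

$$p_u=\sum_e\iota_e\nabla p_e\le\sum_e\iota_e\theta_e+3\epsilon\ell .$$

The difference $\iota_e\theta_e-y_e\nabla v_e$ equals $\gamma\theta_e\nabla v_e$ in the second case above and $-\gamma y_e\iota_e$ in the third. It is zero on all other arcs. Therefore

$$\sum_e\iota_e\theta_e=\sum_ey_e\nabla v_e+O(\gamma)=-\sum_is_iv_i+O(\gamma).$$

Every product $s_iv_i$ is nonnegative. Letting $\gamma\to0$ completes the proof. ∎

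We next bound $\ell$. For the moment, let $a\ge0$ and $w>0$ be any finite arc weights, not necessarily with $a\le w$. Write $W(S)=\sum_{i\in S}W_i$, $V=W(\mathcal N)$ and $W_{\min}=\min_iW_i$. Following the spectral profile of Goel, Montenegro & Tetali (2006), put

$$\Lambda(r):=\min\left\{\frac{\sum_ea_e(\nabla\phi_e)^2}{\sum_iW_i\phi_i^2}\ :\ \phi\ne0,\ W(\operatorname{supp}\phi)\le r\right\}.$$

With $k^*=\lfloor\log_2(V/W_{\min})\rfloor$ and the convention $1/0=\infty$, define

$$B(a,w):=2\sum_{k=1}^{k^*}\sqrt{\frac{2}{\Lambda(2^{-k}V)}}\,.$$

If $W(\operatorname{supp}\phi)\le V/2$, the Cauchy–Schwarz inequality shows that the denominator in (4) is at least $\frac12\sum_iW_i\phi_i^2$. Hence $\Lambda(r)\ge\lambda(a,w)/2$ for $r\le V/2$, and

$$B(a,w)\le\frac{4\log_2(V/W_{\min})}{\sqrt{\lambda(a,w)}}. \tag{6}$$

When all $a_e$ and $w_e$ equal one constant, $B$ depends only on the graph and we denote it by $B_{\mathcal G}$. Thus $B_{\mathcal G}\le4\lambda_{\mathcal G}^{-1/2}\log_2(2m)$.

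LEMMA 3.2. *Let $v$ be the potential of a unit current between two nodes, for positive conductances $c\ge a$. Then*

$$\sum_e\min\{c_e,w_e\}\,|\nabla v_e|\le B(a,w).$$

*Proof.* Let the current run from $u$ to $z$. Add a constant to $v$ so that $W(\{v>0\})$ and $W(\{v<0\})$ are both at most $V/2$. We show that the positive part $v^+$ contributes at most $B/2$. The negative part is treated in the same way after reversing the current.

For $k\ge1$ put $r_k=2^{-k}V$, and let $t_k$ be the least $t\ge0$ with $W(\{v>t\})\le r_k$. Then $0=t_1\le t_2\le\dots\le t_{k^*+1}=\max v^+$. Set

$$h_k=t_{k+1}-t_k,\qquad \phi^k=\min\{(v-t_k)^+,\,h_k\},$$

so that $v^+=\sum_{k\le k^*}\phi^k$.

Fix $k$ with $h_k>0$. Since $\phi^k$ is a nondecreasing, $1$-Lipschitz function of $v$,

$$\sum_ec_e(\nabla\phi^k_e)^2\le\sum_ec_e\nabla v_e\nabla\phi^k_e=\phi^k_u-\phi^k_z\le h_k. \tag{7}$$

The support of $\phi^k$ has weight at most $r_k$. By the minimality of $t_{k+1}$, the set where $\phi^k=h_k$ has weight more than $r_k/2$. As $c\ge a$, (7) gives $\Lambda(r_k)h_k^2r_k/2\le h_k$, that is,

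$$r_kh_k\le2/\Lambda(r_k).$$

The arcs with $\nabla\phi_e^k\ne0$ meet the support, so their weights $w_e$ sum to at most $r_k$. By Cauchy–Schwarz and (7),

$$\sum_e\sqrt{c_ew_e}\,|\nabla\phi^k_e|\le\sqrt{r_kh_k}\le\sqrt{2/\Lambda(r_k)} .$$

Now sum over $k$ and use $\min\{c_e,w_e\}\le\sqrt{c_ew_e}$. ∎

If the conductance bounds $w_e$ are finite, the lemma gives $\ell\le B(a,w)$. Under Assumption 1.2 we have $V/W_{\min}\le2m\kappa$, so

$$\ell\le4\lambda^{-1/2}\log_2(2m\kappa). \tag{8}$$

Since $\ell$ is at least the diameter, cycles show that the exponent of $\lambda$ cannot be improved. Bounded-degree expanders show that the logarithm is needed.

The length of electrical currents has been studied in oblivious routing. For unit conductances, Kelner & Maymounkov (2011) obtained a bound of order $\lambda_{\mathcal G}^{-1}\log n$ on bounded-degree graphs. Florescu, Kyng, Probst Gutenberg & Sachdeva (2024) obtained $O(\Phi^{-1}\log m)$, where $\Phi$ is the Cheeger constant, by an argument that also uses the level sets of the potential. By Cheeger's inequalities $\Phi^2/2\le\lambda_{\mathcal G}\le2\Phi$, bound (8) implies the latter and can replace $\Phi^{-1}$ by as little as $\Phi^{-1/2}$.

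By *standard $\epsilon$-relaxation* we mean any procedure that begins a phase by changing flows so as to obtain $\epsilon$-CS, and thereafter

- maintains $\epsilon$-CS;
- never makes a nonnegative surplus negative;
- changes prices only by raising, by at least $\epsilon/2$, the price of a node with positive surplus.

This includes the method of Bertsekas et al. (1997), and Algorithm 1 of De Leone et al. (1995) when all arcs are treated by $\epsilon$-CS.

THEOREM 3.3. *In every phase of standard $\epsilon$-relaxation, each price is raised at most $6\ell+1$ times. Under Assumption 1.2 this is at most $24\lambda^{-1/2}\log_2(2m\kappa)+1$.*

*Proof.* A node with negative surplus has not been raised during the phase. So Lemma 3.1 applies just before each rise. Before its $k$th rise, a price has already increased by at least $(k-1)\epsilon/2$. Hence $k\le6\ell+1$, and the second statement follows from (8). ∎

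We now count the pushes of **Algorithm 1**. The idea of paying for the movement of flow out of the slack in the optimality conditions goes back to Gabow & Tarjan (1989).

LEMMA 3.4. *At any time in a stage, the number of pushes made in that stage is at most $\sum_i(\deg(i)+2)R_i$, where $R_i$ is the number of raises made at node $i$ in that stage.*

*Proof.* A push of less than $\Delta$ makes its direction inadmissible. A direction becomes admissible only through a raise at its tail. So there are at most $\sum_i\deg(i)R_i$ such pushes.

For the other pushes, consider the Lagrangian $\mathcal L(x,\pi)=\sum_ef_e(x_e)+\sum_i\pi_is_i$. Let $(\tilde x,\tilde\pi)$ be the pair at the start of the stage, $T$ the total amount pushed since then, and $R=\sum_iR_i$. A raise increases $\mathcal L$ by less than $2\Delta\eta$. By (5), pushes decrease it by at least $(3k-1)\eta$ per unit of flow. Hence

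$$\mathcal L(x,\pi)\le\mathcal L(\tilde x,\tilde\pi)+2\Delta\eta R-(3k-1)\eta T .$$

On the other hand, every raised node has nonnegative surplus, and all gains at $(\tilde x,\tilde\pi)$ are at most $(3k-2)\eta$. By convexity,

$$\mathcal L(x,\pi)\ge\mathcal L(x,\tilde\pi)\ge\mathcal L(\tilde x,\tilde\pi)-(3k-2)\eta\,\|x-\tilde x\|_1 .$$

Since $\|x-\tilde x\|_1\le T$, the two estimates give $T\le2\Delta R$. So at most $2R$ pushes have size $\Delta$. ∎

We count as one operation an evaluation of a gain, an update, or the computation of the size of a push. The last is given by a formula for quadratic costs. In general, the size of a push in **Step 3** can be found by bisection with $O(K)$ derivative evaluations.

THEOREM 3.5. *Under Assumption 2.1 and conditions (a)–(c), **Algorithm 1** completes the phase in $O(mK\ell)$ operations, whatever choices are made in **Step 2**.*

*Under Assumption 1.2 one may take $\delta=\eta/D$ and let $K$ be the least positive integer with $2^K>(6K+3)\kappa\max_i\deg(i)$. The number of operations is then*

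$$O\!\left(\frac{m}{\sqrt\lambda}\,\log^2(2m\kappa)\right).$$

*Proof.* By the invariants of Section 2, Lemma 3.1 applies before every raise. Each node is therefore raised at most $3\epsilon\ell/\eta+1=3(3K+1)\ell+1$ times in the whole phase. A raise at $i$ changes $2\deg(i)$ gains, and Lemma 3.4 bounds the pushes. This proves termination and the first count.

Under Assumption 1.2, condition (a) holds with equality and (b) is void. Gains are initially at most $2\epsilon$, so **Step 0** changes each flow by at most $2\epsilon/d+\delta\le(6K+3)\kappa\delta$. This gives (c). Finally $K=O(\log(2m\kappa))$, and (8) applies. ∎

The last lemma of this section describes the accuracy attained and shows that $\ell$ is the right parameter. In the smooth case, its first part replaces the factor $n$ in Lemma 3.7 of De Leone et al. (1995) by $\ell+1$.

LEMMA 3.6. (i) *Under Assumption 1.2, let $(x^*,\pi^*)$ be optimal and let $(x,\pi)$ be a feasible pair satisfying $\epsilon$-CS. Then*

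$$\operatorname{osc}(\pi-\pi^*)\le\epsilon\ell,\qquad|x_e-x^*_e|\le w_e\epsilon(\ell+1).$$

(ii) *Let $f_e(y)=y^2/(2c_e)$ and $a=w=c$. There are supplies $b$ and a starting pair for which every phase that lowers no price must increase some price by at least $\epsilon\ell$.*

*Proof.* (i) Put $p=\pi-\pi^*$ and $\theta_e=f_e'(x_e)-f_e'(x_e^*)$. Then $|\nabla p_e-\theta_e|\le\epsilon$, and $x_e-x_e^*=c_e\theta_e$ for some $c_e\in[a_e,w_e]$. Let $v$ be the potential of $\iota^{uz}$ for these conductances. Since $x-x^*$ is a circulation,

$$p_u-p_z=\sum_e\iota^{uz}_e\nabla p_e\le\sum_e(x_e-x^*_e)\nabla v_e+\epsilon\ell=\epsilon\ell .$$

It follows that $|\theta_e|\le\epsilon(\ell+1)$, which gives the bound on the flows.

(ii) Choose $\iota=\iota^{uz}$ with $\|\iota\|_1=\ell$. Take $\pi^0=0$, $x^0_e=2\epsilon c_e\operatorname{sign}\iota_e$ and $b=\operatorname{div}x^0$. The sum $\sum_e\iota_ex_e/c_e$ has the same value for all feasible $x$, namely $2\epsilon\ell$. So a feasible pair satisfying $\epsilon$-CS has $\pi_u-\pi_z=\sum_e\iota_e\nabla\pi_e\ge\epsilon\ell$. Since $\pi_z\ge0$, the claim follows. ∎

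**4. Computational considerations.** Under Assumption 1.2, the first phase can start from $\pi=0$ and a feasible flow on a spanning tree, with $2\epsilon=\max_e|f_e'(x_e)|$. The algorithm needs no estimate of $\lambda$ or $\ell$.

On a serial machine, **Step 2** can be implemented with a stack, as in Ahuja, Orlin & Tarjan (1989). The stack holds a path of active nodes joined by admissible directions, and is restarted at any active node when it is empty. Examine one admissible direction leaving the top node, if there is one. If it leads to an active node, put that node on the stack. Otherwise push or raise at the top node and remove it from the stack. Each insertion is matched by an operation, so the overhead is a constant factor.

The quantity $B$ can be smaller than (6) suggests. On the $\nu$-dimensional torus of side $L$, with $\nu$ fixed and unit weights, the isoperimetric and Cheeger inequalities give the standard estimate $\Lambda(r)=\Omega(r^{-2/\nu})$ for $r\le V/2$. The sum defining $B$ is then geometric, and $B_{\mathcal G}=O(L)$.

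On ill-conditioned problems, $\ell$ can be far smaller than $\lambda^{-1/2}$. To see this we use the partition of De Leone et al. into nearly linear arcs $\mathcal A_0$ and strongly curved arcs $\mathcal A_1$. Here it enters only the analysis.

LEMMA 4.1. *Let $\{\mathcal A_0,\mathcal A_1\}$ be a partition of $\mathcal A$, and let $\bar w$ be positive finite weights that agree with $w$ on $\mathcal A_1$. Let $\ell_0$ be the largest value of $\ell$ among the components of $(\mathcal N,\mathcal A_0)$, a single node having value $0$. Then*

$$\ell+1\le\big(B(a,\bar w)+1\big)(\ell_0+1).$$

*Proof.* Let $\iota$ be a unit current for conductances $a\le c\le w$, and write $B=B(a,\bar w)$. Lemma 3.2 gives $\sum_{e\in\mathcal A_1}|\iota_e|\le B$. The restriction of $\iota$ to $\mathcal A_0$ therefore has a divergence $\beta$ with $\|\beta\|_1\le2+2B$.

On each component $C$ this restriction is an electrical current. By linearity, it is a nonnegative combination of unit currents of $C$ with total coefficient $\frac12\sum_{i\in C}|\beta_i|$. Hence $\sum_{e\in\mathcal A_0}|\iota_e|\le(1+B)\ell_0$. ∎

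For example, let the costs be quadratic on $\mathbf R$, with curvature $D$ on $\mathcal A_1$ and $d<D$ on a nonempty set $\mathcal A_0$. Let $\lambda_0$ be the least normalized spectral gap of a nontrivial component of $(\mathcal N,\mathcal A_0)$. Taking $\bar w\equiv1/D$ gives $B(a,\bar w)\le B_{\mathcal G}$, so

$$\ell=O\!\left(\frac{\log^2(2m)}{\sqrt{\lambda_{\mathcal G}\lambda_0}}\right)$$

for every value of $\kappa$. The bound of Theorem 3.5 then depends on $\kappa$ only through $K=O(\log(2m\kappa))$. By comparison, if $(\mathcal N,\mathcal A_0)$ has two nontrivial components, the indicator of one of them shows that $\lambda\le m/\kappa$. The Chebyshev bound thus grows like $\sqrt\kappa$.

Finally, consider linear or quadratic costs restricted to intervals with integer endpoints and length at most $U$, and start from an integer feasible flow. Let $\delta$ be the largest power of two not exceeding $\min\{1,\eta/D\}$. Surpluses after **Step 0** are at most $mU$. So (a)–(c) hold in all phases down to a tolerance $\bar\epsilon$ with a single value $K=O(\log(2mU(1+D/\bar\epsilon)))$.

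Capacities force $a_e=0$ in (3), but Lemma 3.1 uses (3) only to compare $x_e$ with $x_e^0$. Suppose that all curvatures $d_e$ are positive, and that the set $F$ of arcs whose optimal flow is strictly between its bounds connects the graph. Lemma 3.7 of De Leone et al. gives $d_e|x^0_e-x_e^*|\le2n\epsilon$. Prices change by $O(n\epsilon)$ during a phase of **Algorithm 1**, so flows change by $O(n\epsilon/d_e)$. For all sufficiently small $\epsilon$, the flows on $F$ therefore stay away from their bounds. In these phases $\ell$ may be replaced by $B(a,w)$, where $w_e=1/d_e$, $a_e=w_e$ on $F$, and $a_e=0$ elsewhere.

**5. Comparison with exact relaxation.** Assumption 1.2 is in force in this section. Exact relaxation maintains (2) with $\epsilon=0$. An iteration at node $i$ changes $\pi_i$ so that $s_i=0$. Equivalently, it maximizes the dual function

$$q(\pi)=\pi^Tb-\sum_ef_e^*(\nabla\pi_e)$$

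over $\pi_i$. It is an "up" iteration if the surplus was positive and a "down" iteration if it was negative. We charge it $\deg(i)$ units of work. The order of the iterations may be chosen with full knowledge of the problem.

LEMMA 5.1. *If exact relaxation moves from prices $0$ to prices $\pi$ with work $N$, then*

$$\Big(\sum_i\deg(i)|\pi_i|\Big)^2\le2DN\,\big(q(\pi^*)-q(0)\big).$$

*Proof.* The function $q$ is strongly concave in $\pi_i$ with modulus $\deg(i)/D$. An iteration that changes $\pi_i$ by $h$ thus increases $q$ by at least $\deg(i)h^2/(2D)$. Summing over the iterations gives $\sum\deg(i)h^2\le2D(q(\pi^*)-q(0))$. Now apply Cauchy–Schwarz to $\sum\deg(i)|h|$. ∎

THEOREM 5.2. *Start exact relaxation at $\pi=0$, and let $N$ be the work it uses to reach $\operatorname{osc}(\pi-\pi^*)\le\frac14\operatorname{osc}\pi^*$.*

(i) *Let all $f_e$ be even functions, let $u\ne z$, and let $R_{uz}$ be the effective resistance between them for unit conductances. For at least one of the two problems of sending a unit from $u$ to $z$ or from $z$ to $u$, every sequence of "up" iterations has*

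$$N\ge\frac{m^2R_{uz}}{8\kappa}\ge\frac{m^2}{8\kappa\deg(z)} .$$

(ii) *On a torus whose side $L$ is divisible by $4$, with $f_e(y)=y^2/2$, there are supplies for which every sequence of "up" and "down" iterations has $N\ge mL^2/64$.*

*Proof.* (i) Let $\pi^*$ solve the first problem, with $\pi^*_z=0$, and put $P=\pi_u^*$. Since $f_e'(0)=0$, the optimal flow is a unit current for some conductances $c_e\le1/d$. The maximum principle and Rayleigh's monotonicity law give $\operatorname{osc}\pi^*=P\ge dR_{uz}$.

The vector $P-\pi^*$ solves the second problem and vanishes at its sink. The degree-weighted sums of the two solutions add up to $2mP$. After exchanging the problems if necessary, we may assume that $\sum_i\deg(i)\pi_i^*\ge mP$.

Under "up" iterations, every node other than the sink keeps a nonnegative surplus. The sink is therefore never chosen and its price stays $0$. At the required accuracy $\pi_i\ge\pi_i^*-P/4$ for all $i$, so $\sum_i\deg(i)\pi_i\ge mP/2$. By concavity, $q(\pi^*)-q(0)\le b^T\pi^*=P$. Lemma 5.1 now gives $N\ge m^2P/(8D)\ge m^2R_{uz}/(8\kappa)$. Shorting together all nodes but one terminal shows that $R_{uz}$ is at least the reciprocal of the degree of either terminal.

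(ii) Let $\nu$ be the dimension, so that $m=\nu n$. Let $\pi^*_i$ be the cyclic distance from $0$ of the first coordinate of $i$, and let $b=\operatorname{div}\nabla\pi^*$. Then $\operatorname{osc}\pi^*=L/2$ and $q(\pi^*)-q(0)=n/2$.

Let $i'$ be obtained from $i$ by adding $L/2$ to its first coordinate. The mean of $|\pi^*_i-\pi^*_{i'}|$ is $L/4$. At the required accuracy,

$$|\pi_i|+|\pi_{i'}|\ge|\pi^*_i-\pi^*_{i'}|-L/8,$$

so the mean of $|\pi_i|$ is at least $L/16$. Lemma 5.1 gives $N\ge(\nu nL/8)^2/n\ge mL^2/64$. ∎

Table 1 collects the consequences. The upper bound for exact relaxation is the usual estimate for random coordinate ascent (Nesterov 2012). The last column follows from Theorem 3.5 with $K=O(1)$. By Lemma 3.6, $O(\log n)$ phases suffice, because the initial tree flow is bounded by $\|b\|_1\le2m\operatorname{osc}\pi^*$.

TABLE 1

*Work needed to reduce the price error by a factor of four, for $f_e(y)=y^2/2$ and worst-case supplies*

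| Network | Exact, "up" only, best order | Exact, "up" and "down", best order | **Algorithm 1**, worst order |
|---|---|---|---|
| Bounded-degree expander | $\Omega(n^2)$ | $O(n\log n)$ | $O(n\log^2n)$ |
| Torus of fixed dimension $\nu$ | $\Omega(n^2)$ | $\Omega(n^{1+2/\nu})$ | $O(n^{1+1/\nu}\log n)$ |

The first row exhibits, for uncapacitated problems, the effect observed by De Leone et al. "Down" iterations save exact relaxation a factor of nearly $n$, while $\epsilon$-relaxation takes nearly linear work without them. In the second row, the worst order for $\epsilon$-relaxation is polynomially faster than the best order for exact relaxation.

**6. An asynchronous version of the algorithm.** Assumption 1.2 remains in force. Each node is now a processor, and surplus travels in *tokens* of size $\delta$. Every token is eventually delivered and handled. There is no bound on the delays, and tokens may overtake one another.

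We use the following form of approximate complementary slackness. It and **Step 0** below are taken from Végh's (2016) version of the scaling method of Minoux (1986). Call a pair *$\delta$-balanced* if

$$\pi_i-\pi_j\le f'_\alpha(x_\alpha+\delta)\qquad\text{for every direction $\alpha$ from $i$ to $j$.}$$

Equivalently, $\nabla\pi_e=f_e'(x_e+\xi_e)$ with $|\xi_e|\le\delta$ on every arc. This implies $D\delta$-CS. A phase now turns a feasible $2\delta$-balanced pair $(x^0,\pi^0)$ into a feasible $\delta$-balanced pair. Any feasible flow, with $\pi=0$ and a large enough $\delta$, can start the first phase.

Node $i$ stores its price $\pi_i$. For each direction $\alpha$ leaving it, it stores its own copy $x_\alpha$ of the flow and the highest price $\hat\pi_\alpha$ that it has heard from the other end. The *label* of $\alpha$ is

$$\rho_\alpha:=\hat\pi_\alpha+f_\alpha'(x_\alpha+\delta).$$

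A token is sent along a direction of least label, a rule that resembles real-time search (Korf 1990).

### Algorithm 2

**Step 0** [Initialization] Neighbors exchange their prices $\pi^0$. For each direction with $\pi^0_i-\pi^0_j>f'_\alpha(x^0_\alpha+\delta)$, both ends record an increase of $x_\alpha$ by $\delta$. Call the resulting flow $\hat x$. A node with $s_i>0$ is given a stock of $s_i/\delta$ tokens. A node with $s_i<0$ has $-s_i/\delta$ vacancies.

Thereafter each node $i$ handles one token at a time, by Steps 1–3.

**Step 1** [Take a token] Take a token from the stock, or one that has arrived. If it arrived along $\bar\alpha$ with stamp $\tau$, set $x_\alpha\leftarrow x_\alpha-\delta$ and $\hat\pi_\alpha\leftarrow\max\{\hat\pi_\alpha,\tau\}$.

**Step 2** [Absorb] If $i$ has a vacancy, delete the token and one vacancy, and skip Step 3.

**Step 3** [Forward] Choose a direction $\alpha$ leaving $i$ with least label. Set $\pi_i\leftarrow\max\{\pi_i,\rho_\alpha\}$ and then $x_\alpha\leftarrow x_\alpha+\delta$. Send the token along $\alpha$ with stamp $\pi_i$.

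The algorithm uses none of $d$, $D$ and $\lambda$. By the monotonicity of $f_\alpha'$, the pair $(\hat x,\pi^0)$ is $\delta$-balanced.

The number of tokens always equals the number of vacancies, and the phase ends when both are zero. This can be detected on a spanning tree: a node reports to its parent once it has no vacancy and all its children have reported. Detection, the announcement of the next phase and **Step 0** together take $O(m)$ messages.

For the analysis, fix a direction $\alpha$ from $i$ to $j$ and put $h(k)=f_\alpha'(\hat x_\alpha+k\delta)$. Let $\sigma_S$ be the stamp on the $S$th token sent along $\alpha$, and $\tau_R$ the stamp on the $R$th token sent along $\bar\alpha$. Put $\sigma_0=\pi_i^0$ and $\tau_0=\pi_j^0$. Both sequences are nondecreasing.

Suppose that $i$ has sent $S$ tokens and received $R$ tokens on this arc. If $R>0$, one of those received has index at least $R$. So $\hat\pi_\alpha\ge\tau_R$, and

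$$\rho_\alpha\ge\tau_R+h(S-R+1). \tag{9}$$

A stamp is at least the label of the direction chosen. Applying (9) at each end of the arc, we obtain

$$\sigma_S\ge\tau_R+h(S-R)\quad\text{if $i$ sends its $S$th token having received $R$,} \tag{10}$$

$$\tau_R\ge\sigma_{S'}-h(S'-R)\quad\text{if $j$ sends its $R$th token having received $S'$.} \tag{11}$$

LEMMA 6.1. *For every token sent along $\alpha$, $\ \sigma_S\ge\pi_i^0+d\delta(S-1)$.*

*Proof.* We use induction on $S$, the inequality being trivial for $S=0$. Let $R$ be as in (10).

If $R=0$, the initial balance gives $\tau_0\ge\pi_i^0-h(1)$. Hence $\sigma_S\ge\pi_i^0+h(S)-h(1)\ge\pi^0_i+d\delta(S-1)$.

If $R>0$, then $j$ sent its $R$th token before $i$ sent its $S$th. So $S'<S$ in (11). Adding (10) and (11) gives

$$\sigma_S\ge\sigma_{S'}+h(S-R)-h(S'-R)\ge\sigma_{S'}+d\delta(S-S'),$$

and the induction hypothesis applies to $S'$. ∎

LEMMA 6.2. *Whenever node $i$ is not handling a token, $\pi_i\le\rho_\alpha$ for all directions $\alpha$ leaving $i$.*

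*Proof.* This holds after **Step 0**. Suppose that it holds before $i$ takes a token. **Step 1** changes at most one label, namely $\rho_\alpha$ when the token arrived along $\bar\alpha$.

If the token is absorbed, then $i$ has never sent one. Hence $\pi_i=\sigma_0$, and (9) and (11) hold with $S=S'=0$. They give $\rho_\alpha\ge\sigma_0-h(-R)+h(1-R)\ge\pi_i$.

Suppose that the token is forwarded. If all labels are at least $\pi_i$ after **Step 1**, then the new price is the least label, and sending the token lowers no label. Otherwise $\rho_\alpha$ is the only label below $\pi_i$, and the token goes back along $\alpha$. Then $\pi_i$ is unchanged, $x_\alpha$ is restored, and $\hat\pi_\alpha$ has not decreased. ∎

THEOREM 6.3. *Let Assumption 1.2 hold. For every pattern of delays, **Algorithm 2** terminates with a feasible $\delta$-balanced pair, having sent at most $1+3\kappa B_{\mathcal G}$ tokens along each direction. The number of messages in a phase is therefore*

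$$O\!\left(\frac{m\kappa\log(2m)}{\sqrt{\lambda_{\mathcal G}}}\right).$$

*The final pair satisfies $\operatorname{osc}(\pi-\pi^*)\le\delta DB_{\mathcal G}$ and $\|x-x^*\|_\infty\le\delta(1+\kappa B_{\mathcal G})$.*

*Proof.* Suppose that the set $I$ of nodes that send infinitely often is nonempty. Then some vacancy is never filled, and its node never sends. By connectivity, there is a direction $\alpha$ from some $i\in I$ to some $j\notin I$. There are finitely many tokens and $j$ forwards only finitely often, so $\alpha$ and $\bar\alpha$ are used finitely often. Thus $\rho_\alpha$ is bounded. But $\pi_i\to\infty$ by Lemma 6.1, contradicting Lemma 6.2.

Hence all tokens are eventually absorbed. The two copies of each flow then agree and define a feasible $x$. Since $\hat\pi_\alpha\le\pi_j$ for each direction $\alpha$ into $j$, Lemma 6.2 shows that $(x,\pi)$ is $\delta$-balanced.

Put $p=\pi-\pi^0$. The node $z$ that absorbs the last token has never sent one, so $p_z=0$. (If there were no tokens, take any node as $z$.) Write

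$$\nabla\pi_e=f_e'(x_e+\xi_e),\qquad\nabla\pi^0_e=f_e'(x^0_e+\xi^0_e),\qquad|\xi_e|\le\delta,\quad|\xi_e^0|\le2\delta .$$

By (3), there are conductances $c_e\in[1/D,1/d]$ with

$$c_e\nabla p_e=(x_e-x_e^0)+(\xi_e-\xi_e^0). \tag{12}$$

Let $v$ be the potential of the unit current from a node $u\neq z$ to $z$ for these conductances. Lemma 3.2, with both weights equal to $1/D$, gives $\sum_e|\nabla v_e|\le DB_{\mathcal G}$. Since $x-x^0$ is a circulation,

$$p_u-p_z=\sum_ec_e\nabla p_e\nabla v_e=\sum_e(\xi_e-\xi^0_e)\nabla v_e\le3\delta DB_{\mathcal G}. \tag{13}$$

No stamp issued by $u$ exceeds its final price. By Lemma 6.1, $u$ has sent at most $1+p_u/(d\delta)\le1+3\kappa B_{\mathcal G}$ tokens along each direction.

For the error bounds, repeat (12) and (13) with $(x^*,\pi^*)$ in place of $(x^0,\pi^0)$, with $\xi^0=0$, and with arbitrary $u$ and $z$. Then (13) bounds $\operatorname{osc}(\pi-\pi^*)$ by $\delta DB_{\mathcal G}$, and (12) gives the bound on $x-x^*$. ∎

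**7. Conclusions.** The price rises of $\epsilon$-relaxation are governed by the mean path length of an electrical current. For smooth, strongly convex costs this length is at most the square root of the dual condition bound $1/\lambda$, up to a logarithm. A method that only raises prices thus attains the operation count of the accelerated gradient methods, up to logarithmic factors. When the curvatures are comparable, it does so under arbitrary delays within each phase.

Two questions remain open. The bounds concern total work, and the last few tokens of a phase may travel with little parallelism; we have not obtained an accelerated bound on parallel time. Also, the bound for **Algorithm 2** is linear in $\kappa$. We do not know whether the better dependence of **Algorithm 1** can be achieved without any waiting inside a phase.

## REFERENCES

Ahuja, R.K., A.V. Goldberg, J.B. Orlin & R.E. Tarjan (1992), 'Finding minimum-cost flows by double scaling', *Mathematical Programming* **53**, 243–266.

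Ahuja, R.K. & J.B. Orlin (1989), 'A fast and simple algorithm for the maximum flow problem', *Operations Research* **37**, 748–759.

Ahuja, R.K., J.B. Orlin & R.E. Tarjan (1989), 'Improved time bounds for the maximum flow problem', *SIAM Journal on Computing* **18**, 939–954.

Awerbuch, B. (1985), 'Complexity of network synchronization', *Journal of the ACM* **32**, 804–823.

Bertsekas, D.P. & J. Eckstein (1988), 'Dual coordinate step methods for linear network flow problems', *Mathematical Programming* **42**, 203–243.

Bertsekas, D.P. & D. El Baz (1987), 'Distributed asynchronous relaxation methods for convex network flow problems', *SIAM Journal on Control and Optimization* **25**, 74–85.

Bertsekas, D.P., L.C. Polymenakos & P. Tseng (1997), 'An $\epsilon$-relaxation method for separable convex cost network flow problems', *SIAM Journal on Optimization* **7**, 853–870.

Chazan, D. & W. Miranker (1969), 'Chaotic relaxation', *Linear Algebra and its Applications* **2**, 199–222.

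Chen, L., R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg & S. Sachdeva (2022), 'Maximum flow and minimum-cost flow in almost-linear time', *Proceedings of FOCS*.

De Leone, R., R.R. Meyer & A. Zakarian (1995), 'An $\epsilon$-relaxation algorithm for convex network flow problems', technical report, Computer Sciences Department, University of Wisconsin–Madison.

Even, M., R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié & A. Taylor (2021), 'A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip', *Proceedings of NeurIPS*.

Florescu, C., R. Kyng, M. Probst Gutenberg & S. Sachdeva (2024), 'Optimal electrical oblivious routing on expanders', *Proceedings of ICALP*.

Gabow, H.N. & R.E. Tarjan (1989), 'Faster scaling algorithms for network problems', *SIAM Journal on Computing* **18**, 1013–1036.

Goel, S., R. Montenegro & P. Tetali (2006), 'Mixing time bounds via the spectral profile', *Electronic Journal of Probability* **11**, 1–26.

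Goldberg, A.V. & R.E. Tarjan (1990), 'Finding minimum-cost circulations by successive approximation', *Mathematics of Operations Research* **15**, 430–466.

Hannah, R., F. Feng & W. Yin (2019), 'A2BCD: asynchronous acceleration with optimal complexity', *Proceedings of ICLR*.

Kelner, J. & P. Maymounkov (2011), 'Electric routing and concurrent flow cutting', *Theoretical Computer Science* **412**, 4123–4135.

Korf, R.E. (1990), 'Real-time heuristic search', *Artificial Intelligence* **42**, 189–211.

Lee, Y.T. & A. Sidford (2013), 'Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems', *Proceedings of FOCS*.

Lyons, R. & Y. Peres (2016), *Probability on Trees and Networks*, Cambridge University Press, New York.

Minoux, M. (1986), 'Solving integer minimum cost flows with separable convex cost objective polynomially', *Mathematical Programming Study* **26**, 237–239.

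Nesterov, Yu. (2004), *Introductory Lectures on Convex Optimization*, Kluwer, Boston.

Nesterov, Yu. (2012), 'Efficiency of coordinate descent methods on huge-scale optimization problems', *SIAM Journal on Optimization* **22**, 341–362.

Spielman, D.A. & S.-H. Teng (2004), 'Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems', *Proceedings of STOC*.

Végh, L.A. (2016), 'A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives', *SIAM Journal on Computing* **45**, 1729–1761.

Wang, D., K. Fountoulakis, M. Henzinger, M.W. Mahoney & S. Rao (2017), 'Capacity releasing diffusion for speed and locality', *Proceedings of ICML*.
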